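\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[textwidth=14cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Tensor Completion by Multi-Rank off the Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Sample bounds for tensor completion by multi-rank require the transformation along the third dimension to be known. We study $n_1\times n_2\times n_3$ tensors whose $k$-th frontal slice is $\sum_t X_te^{\ii\omega_tk}$, where the real frequencies $\omega_t$ are unknown and may be arbitrarily close. Let $R=\sum_t\rank(X_t)$, $n=\max\{n_1,n_2\}$ and $N=nn_3$. If the row and column spaces of the $X_t$ are random, one nuclear norm minimization recovers the tensor exactly from $O(Rn\log^5N)$ uniformly random entries. This holds for all frequencies and all singular values, even when there are more frequencies than frontal slices, and it is optimal up to the logarithmic factor. If the $X_t$ are positive semidefinite and at most $n_3$ in number, a deterministic incoherence condition suffices: $O(\mu Rn\log^2N)$ random entries and $n$ diagonal entries determine the tensor by semidefinite feasibility. The main tool is a comparison of Gram determinants, which turns estimates for scalar sums of sinusoids into estimates in terms of the multi-rank.

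\vspace{2mm}\noindent\textbf{Keywords:} tensor completion, multi-rank, unknown frequencies, block Hankel matrix, sampling sizes

\vspace{2mm}\noindent\textbf{AMS Subject Classifications:} 15A69, 15A83, 90C25, 94A12

\section{Introduction}

Tensor completion asks for a tensor $\cZ\in\C^{n_1\times n_2\times n_3}$ when only the entries in a set $\Omega$ are given. With $\cP_\Omega$ denoting the projection onto these entries, the usual formulation is
\[
\min_{\cX}\ \rank(\cX)\qquad\text{s.t.}\quad \cP_\Omega(\cX)=\cP_\Omega(\cZ).
\]
The number of entries that an efficient method needs depends on which rank is meant. Throughout, $n_{(1)}=\max\{n_1,n_2\}$, $n_{(2)}=\min\{n_1,n_2\}$ and $N=n_{(1)}n_3$.

An $n\times n\times n$ tensor with $R$ orthogonal incoherent rank-one components can be completed in polynomial time from $Rn^{3/2}\operatorname{polylog}(n)$ entries \cite{PS}. There is evidence that the exponent $3/2$ is needed by efficient noise-tolerant methods \cite{BM}. The tensor singular value decomposition \cite{KM} takes a different route. It applies a fixed transformation to every tube and asks that the resulting frontal slices have small ranks $r_1,\ldots,r_{n_3}$. For the Fourier transform, Zhang and Aeron \cite{ZA} gave a bound in terms of $\max_tr_t$. Song, Ng and Zhang \cite{SNZ} proposed to count the whole multi-rank, and stated a bound of order $\mu(\sum_tr_t)n_{(1)}\log N$ for a known unitary transformation, where $\mu$ measures incoherence. Ge et al.\ \cite{Ge} treated other known transformations, with a bound that grows with their condition number.

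These results need the right transformation in advance. For the Fourier transform, small multi-rank means that the frontal slices of $\cZ$ are
\begin{equation}\label{model}
\cZ^{(k)}=\sum_{t=1}^{s}X_t\,e^{\ii\omega_tk},\qquad k=0,\ldots,n_3-1,
\end{equation}
where the $X_t$ have small ranks and every $\omega_t$ is a multiple of $2\pi/n_3$. If the frequency of a single rank-one term leaves this grid, the sum of the multi-rank jumps from $1$ to $n_3$. The number $R=\sum_t\rank(X_t)$, however, makes sense for all real frequencies. It is the McMillan degree of the linear system generating \eqref{model} \cite{HK}. Our aim is to show that about $Rn_{(1)}$ entries still suffice when the frequencies are unknown and unrestricted.

The case $n_1=n_2=1$ is spectral compressed sensing. Tang et al.\ \cite{Tang} recover $s$ sinusoids from $s\operatorname{polylog}(n_3)$ random samples if the frequencies are separated and the phases are random. Chen and Chi \cite{CC} do so by minimizing the nuclear norm of a Hankel matrix, if the sinusoids have a well-conditioned Gram matrix. Their method is the closest to ours. Separation is known to be unnecessary for Gaussian measurements \cite{CQXY,WCXY}, and when only few samples are missing \cite{Xu}. Multichannel models such as \cite{LZWC} place no rank constraint on the $X_t$, so they need entries from each of the $n_1n_2$ tubes. Table \ref{tab} compares the resulting sampling sizes.

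\begin{table}[h]
\small
\caption{Sampling sizes for an $n\times n\times n$ tensor \eqref{model} with $R\le n$ rank-one terms.}\label{tab}
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Method & Frequencies & Other conditions & Sampling size\\\hline
Fourier multi-rank \cite{SNZ} & on the grid & incoherence & $O(\mu Rn\log n)$\\
Fixed transformation \cite{SNZ} & generic & incoherence & $O(\mu Rn^2\log n)$\\
Hankel, tube by tube \cite{CC} & separated & none & $O(Rn^2\log^4n)$\\
Sum of squares \cite{PS} & orthogonal & orthogonal, incoherent & $Rn^{3/2}\operatorname{polylog}(n)$\\\hline
Theorem \ref{thm1} & arbitrary & random subspaces & $O(Rn\log^5n)$\\
Theorem \ref{thm2} & arbitrary & $X_t\succeq0$, incoherence & $O(\mu Rn\log^2n)$\\\hline
\end{tabular}
\end{center}
\end{table}

We minimize the nuclear norm of a block Hankel matrix whose blocks are multiplied by a fixed, doubly exponential taper. The task is to prove that this matrix is incoherent for every choice of frequencies. Its column space consists of vector-valued sums of sinusoids. Treating each coordinate by a scalar estimate would replace $R$ by $s\min\{R,n_1\}$, which loses the benefit of the multi-rank. We avoid this loss by comparing a Gram determinant with a sum over all ways of assigning the $R$ rank-one terms to the $n_1$ coordinates. Each assignment gives independent scalar problems whose orders add up to exactly $R$.

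Section \ref{s2} defines the model and the tapered Hankel matrix. Section \ref{s3} states and proves the recovery theorems. Section \ref{s4} discusses their sharpness, and Section \ref{s5} lists what remains open. The lemmas are proved in the appendices.

\section{Off-Grid Multi-Rank and Tapered Hankel Matrices}\label{s2}

We assume $n_3\ge3$. Frequencies are real and distinct modulo $2\pi$. The letter $C$ denotes absolute constants that may change from line to line. For a matrix $A$, we write $\|A\|$, $\|A\|_*$ and $\|A\|_F$ for the spectral, nuclear and Frobenius norms. Further, $\|A\|_\infty$ is the largest modulus of an entry, and $\|A\|_{\infty,2}$ is the largest Euclidean norm of a row or column.

\begin{definition}
Random matrices $U_t\in\C^{n\times r_t}$, $t=1,\ldots,s$, with $1\le r_t\le n$ form a \emph{Gaussian family} if the following holds. Each $U_t$ has independent standard real Gaussian entries or independent standard complex Gaussian entries. The matrices are independent, except that a complex one may occur a second time in conjugated form.
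\end{definition}

The conjugate pairs are allowed so that real tensors are covered.

\begin{definition}\label{defmodel}
A tensor \eqref{model} follows the \emph{random subspace model} with multi-rank $(r_1,\ldots,r_s)$ and parameter $\mu$ if
\[
X_t=Q_1U_tS_tV_t^TQ_2^T,\qquad t=1,\ldots,s.
\]
Here $Q_l\in\C^{n_l\times d_l}$ is a fixed matrix with orthonormal columns and squared row norms at most $\mu d_l/n_l$, for $l=1,2$. The matrices $U_t\in\C^{d_1\times r_t}$ and $V_t\in\C^{d_2\times r_t}$ form two Gaussian families, which may depend on each other. The $S_t\in\C^{r_t\times r_t}$ are arbitrary and may depend on both families. We put $R=\sum_tr_t$.
\end{definition}

\begin{remark}\rm
The main case is $Q_1=I$, $Q_2=I$ and $\mu=1$. The row and column spaces of the $X_t$ are then uniformly random, and nothing else is restricted. With frequencies on the grid, this contains the synthetic Fourier model of \cite{SNZ}. At the other extreme, $r_t=d_1=d_2$ allows all deterministic matrices $X_t=Q_1S_t'Q_2^T$.
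\end{remark}

\begin{definition}
For $L\ge2$ let $W=L/(100\log L)$. The \emph{taper} of length $L$ is
\begin{equation}\label{taper}
\rho_a=\exp\bigl(-We^{-\min\{a,\,L-1-a\}/W}\bigr),\qquad a=0,\ldots,L-1,
\end{equation}
with $\rho_a=0$ for other integers $a$. Let $\rho$ and $\rho'$ be the tapers of lengths $L_1=\lceil(n_3+1)/2\rceil$ and $L_2=\lfloor(n_3+1)/2\rfloor$. The \emph{tapered Hankel matrix} of $\cX$ is the block matrix
\[
\cH(\cX)=\Bigl[\sqrt{\rho_a\rho'_b}\;\cX^{(a+b)}\Bigr]_{0\le a<L_1,\ 0\le b<L_2}\in\C^{n_1L_1\times n_2L_2}.
\]
\end{definition}

The map $\cH$ is linear and injective, and it depends only on the dimensions. We have $\rho_a\le1$ everywhere, and $\rho_a\ge1/e$ if $a$ is at distance at least $L/100$ from both ends.

Next we fix the notation for leverage scores. A \emph{weight} is a finitely supported sequence $\gamma\ge0$ on $\mathbb Z$. For $f:\mathbb Z\to\C^n$ let $\|f\|_\gamma^2=\sum_y\gamma_y\|f(y)\|^2$. Matrices $U_t\in\C^{n\times r_t}$ and frequencies $\omega_t$ define the space
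\begin{equation}\label{space}
\cE=\Bigl\{y\mapsto\sum_{t}U_tc_t\,e^{\ii\omega_ty}:\ c_t\in\C^{r_t}\Bigr\},
\end{equation}
which is shift invariant and has dimension at most $R$. Let $P_y(\gamma)$ be the $y$-th diagonal $n\times n$ block of the orthogonal projector onto $\{(\sqrt{\gamma_y}f(y))_y:f\in\cE\}$, and let $\ell_y(\gamma)=\tr P_y(\gamma)$. With $0/0=0$,
\begin{equation}\label{lev}
\ell_y(\gamma)=\sum_{i=1}^n\ \sup_{f\in\cE}\frac{\gamma_y|f_i(y)|^2}{\|f\|_\gamma^2}\le n,\qquad \sum_y\ell_y(\gamma)\le R .
\end{equation}
Shifting $f$ in \eqref{lev} gives the following rule for weights with $\rho_a,\gamma_y>0$:
\begin{equation}\label{comp}
\frac{\gamma_{y+x}}{\gamma_y}\le\kappa\,\frac{\rho_{a+x}}{\rho_a}\ \text{ for all }x\in\mathbb Z
\quad\Longrightarrow\quad \ell_a(\rho)\le\kappa\,\ell_y(\gamma).
\end{equation}

\section{Main Results}\label{s3}

Given data $\cY$ with $\|\cP_\Omega(\cY-\cZ)\|_F\le\eta$, consider the convex model
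\begin{equation}\label{prog}
\min_{\cX}\ \|\cH(\cX)\|_*\qquad\text{s.t.}\quad\|\cP_\Omega(\cX-\cY)\|_F\le\eta .
\end{equation}
This is a semidefinite program of polynomial size. It uses no information about the frequencies, their number, the multi-rank or $Q_1,Q_2$.

\begin{theorem}\label{thm1}
There is an absolute constant $c_0$ with the following property. Fix any frequencies $\omega_1,\ldots,\omega_s$, and let $\cZ$ follow the random subspace model. Let $\Omega$ be a uniformly random set of $m$ entries, independent of $\cZ$, where
\begin{equation}\label{m1}
m\ge c_0\,\mu\Bigl(\sum_{t=1}^sr_t\Bigr)n_{(1)}\log^5N .
\end{equation}
With probability at least $1-N^{-2}$, the tensor $\cZ$ is the unique minimizer of \eqref{prog} for $\eta=0$. On the same event, for every $\eta$ and $\cY$ as above, each minimizer $\cX$ satisfies
\[
\|\cX^{(k)}-\cZ^{(k)}\|_F\le CN^3\eta\qquad\text{for }0.02\,n_3\le k\le0.98\,n_3 .
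\]
\end{theorem}

Neither \eqref{m1} nor the error bound involves the gaps between the frequencies or the singular values of the $X_t$.

The second theorem has no randomness in the tensor. It concerns $n_1=n_2=n$ and $X_t\succeq0$, so that $\cZ$ is the covariance sequence of a stationary vector process with a line spectrum. Let $\Pi_t$ be the orthogonal projector onto the range of $X_t$, and let $R=\sum_t\rank(X_t)$. We assume
\begin{equation}\label{inc}
\max_{1\le i\le n}\ \sum_{t=1}^s\|\Pi_te_i\|^2\le\frac{\mu R}{n}.
\end{equation}
This is the incoherence condition of \cite{SNZ} for the Fourier transform, when $r_t$ singular vectors are kept in the $t$-th slice. Let $\cT(\cX)=[\cX^{(a-b)}]_{0\le a,b<n_3}$, where $\cX^{(-k)}=(\cX^{(k)})^H$ for $k>0$.

\begin{theorem}\label{thm2}
There is an absolute constant $c_0$ with the following property. Let $\cZ$ be given by \eqref{model}, with any $s\le n_3$ frequencies and any positive semidefinite $X_t$ satisfying \eqref{inc}. Let $\Omega$ be a uniformly random set of $m\ge c_0\mu Rn\log^2N$ entries. With probability at least $1-N^{-2}$, the only tensor $\cX$ with
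\begin{equation}\label{feas}
\cT(\cX)\succeq0,\qquad\diag\cX^{(0)}=\diag\cZ^{(0)},\qquad\cP_\Omega(\cX)=\cP_\Omega(\cZ)
\end{equation}
is $\cX=\cZ$.
\end{theorem}

Thus the order $(\sum_tr_t)n_{(1)}$ proposed in \cite{SNZ} survives, up to logarithms, when the grid is removed. In the proofs we include each entry in $\Omega$ independently with probability $p=m/(n_1n_2n_3)$. The events we establish are preserved when $\Omega$ grows, and $\PP[|\Omega|\le m]\ge1/2$. Passing to a uniform set of size $m$ therefore at most doubles their failure probability.

We need five lemmas. Call a set of matrix positions a \emph{matching} if it meets every row and every column at most once. As noted in \cite{CC}, the copies of one entry in a Hankel matrix form a matching. The first lemma shows that ordinary incoherence suffices when whole matchings are sampled.

\begin{lemma}\label{lemA}
Let $M$ be a matrix with at most $N$ rows and at most $N$ columns. Suppose that the projectors onto its column and row spaces have diagonal entries at most $\nu$. Partition the positions of $M$ into matchings, and let $\Gamma$ contain each matching independently with probability $p\ge C\nu\log^2N$. With probability at least $1-N^{-5}$, every matrix $E$ with $\|M+E\|_*\le\|M\|_*$ satisfies $\|E\|_F\le12N^2\|\cP_\Gamma E\|_F$.
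\end{lemma}

The next lemma is the step from scalar sequences to the multi-rank.

\begin{lemma}\label{lemB}
Let $\cE$ be the space \eqref{space} of a Gaussian family, with $n\le N$. Let $\gamma$ be a weight whose support is an interval of at least $R/n$ integers, let $J\subset\mathbb Z$, and let $B,\Lambda>0$. Suppose that, for every $q$, every span of $q$ scalar sinusoids has a subspace of codimension at most $\Lambda q/B$ on which
\begin{equation}\label{small}
\sum_{y\in J}\gamma_y|f(y)|^2\le e^{-B}\|f\|_\gamma^2 .
\end{equation}
Then $\sum_{y\in J}\ell_y(\gamma)\le(\Lambda+C\log N)R/B$ with probability at least $1-N^{-8}$.
\end{lemma}

Near a point where it equals $e^{-K}$, the taper dominates a multiple of a tilted Gaussian weight. For this weight the hypothesis of Lemma \ref{lemB} holds with $B=\sqrt K$.

\begin{lemma}\label{lemC}
There is an absolute constant $C_1\ge4$ with the following property. Let $W\ge3$, $C_1\log^2W\le K\le W$, $\alpha=K/W$, $w=W/\sqrt K$, and
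\begin{equation}\label{gauss}
\gamma_y=\exp(\alpha y-2y^2/w^2)\ \text{ for }|y|\le W/2,\qquad\gamma_y=0\ \text{ otherwise}.
\end{equation}
Every span of $q$ scalar sinusoids has a subspace of codimension at most $Cq\log W/\sqrt K$ on which \eqref{small} holds with $J=\{y:|y|\le w/100\}$ and $B=\sqrt K$.
\end{lemma}

Lemmas \ref{lemB} and \ref{lemC} give the incoherence that we need.

\begin{lemma}\label{lemD}
Let $\cE$ be the space \eqref{space} of a Gaussian family, with $n\le N$. Let $\rho$ be the taper of length $L$, where $2\le L\le N$. For each $a$ and each fixed $x\in\C^n$, with probability at least $1-N^{-7}$,
\[
x^HP_a(\rho)\,x\le\frac{CR\log^3N}{nL}\,\|x\|^2 .
\]
\end{lemma}

For deterministic subspaces we use weights that depend on the tensor. They occur only in the analysis.

\begin{lemma}\label{lemE}
Under the assumptions of Theorem \ref{thm2}, let $\cE$ be the space \eqref{space} in which the columns of $U_t$ are a basis of the range of $X_t$. There are numbers $\rho_{ia}>0$, for $1\le i\le n$ and $0\le a<n_3$, such that the projector onto $\{(\sqrt{\rho_{ia}}f_i(a))_{i,a}:f\in\cE\}$ has diagonal entries at most $4\mu R/(nn_3)$.
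\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
Let $M=\cH(\cZ)$, and let $\cE$ be the space \eqref{space} of the family $(U_t)$, with $n=d_1$. Every column of $M$ has the form $(\sqrt{\rho_a}\,Q_1f(a))_a$ with $f\in\cE$. The projector onto the space of all such vectors has diagonal entry $x^HP_a(\rho)x$ in position $(i,a)$, where $x=Q_1^He_i$ and $\|x\|^2\le\mu d_1/n_1$. The same reasoning applies to $M^T$ and the family $(V_t)$. We apply Lemma \ref{lemD} to each of the at most $2N$ rows and columns. With probability at least $1-2N^{-6}$, the matrix $M$ satisfies the hypothesis of Lemma \ref{lemA} with
\[
\nu=\frac{C\mu R\log^3N}{n_{(2)}n_3}.
\]

Condition on such a tensor $\cZ$. The entry $(i,j,k)$ corresponds to the matching $\{((i,a),(j,b)):a+b=k\}$, and \eqref{m1} gives $p\ge C\nu\log^2N$. So Lemma \ref{lemA} applies. Let $\cX$ minimize \eqref{prog}, and put $E=\cH(\cX-\cZ)$. Since $\cZ$ is feasible, $\|M+E\|_*\le\|M\|_*$. Since the tapers are at most one, $\|\cP_\Gamma E\|_F\le2\sqrt{n_3}\,\eta$. Hence
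\[
\|\cH(\cX-\cZ)\|_F\le24N^{5/2}\eta .
\]
For $\eta=0$, injectivity of $\cH$ gives $\cX=\cZ$. If $0.02\,n_3\le k\le0.98\,n_3$, then $\rho_{\lceil k/2\rceil}$ and $\rho'_{\lfloor k/2\rfloor}$ are bounded below by an absolute constant, and the error bound follows. The total failure probability is at most $2N^{-6}+2N^{-5}\le N^{-2}$.\qed

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm2}.}
Let $D=\diag(\sqrt{\rho_{ia}})$ with the weights of Lemma \ref{lemE}, and let $M=D\,\cT(\cZ)D$. This matrix is positive semidefinite, and its columns lie in the weighted space of that lemma. It therefore satisfies the hypothesis of Lemma \ref{lemA} with $\nu=4\mu R/(nn_3)$.

Use the matchings $\{((i,a),(j,b)):a-b=k\}$, indexed by $(i,j,k)$ with $|k|<n_3$. An observed entry with $k=0$ reveals one of them. An observed entry with $k>0$ reveals the two matchings $(i,j,k)$ and $(j,i,-k)$. After a coupling, the revealed positions thus contain a set $\Gamma$ that includes each matching independently with probability $p/2\ge C\nu\log^2N$.

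If $\cX$ satisfies \eqref{feas}, then $M'=D\,\cT(\cX)D$ is positive semidefinite and has the same diagonal as $M$. Hence $\|M'\|_*=\tr M'=\|M\|_*$, while $\cP_\Gamma(M'-M)=0$. Lemma \ref{lemA} gives $M'=M$, that is, $\cX=\cZ$.\qed

\section{Sharpness and Examples}\label{s4}

In this section $Q_1$, $Q_2$ and the $S_t$ are identity matrices, and all $U_t,V_t$ are independent and complex.

\subsection{A Lower Bound}
Let $R\le n_{(2)}n_3$, and suppose that $n_1\ge n_2$. Reveal the frequencies and the $V_t$. The horizontal slice $\cZ(i,:,:)$ is then a combination of $R$ known matrices, with independent Gaussian coefficients that appear in no other horizontal slice. These matrices are almost surely linearly independent, since their Gram determinant is positive by Appendix B. If $m<Rn_1$, some horizontal slice has fewer than $R$ observed entries, and its conditional distribution has no atom. Every method then fails with probability one. So \eqref{m1} is optimal up to the factor $\log^5N$.

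\subsection{Fixed Transformations}
Let $R\le n_{(2)}$, and let $\mathbf\Phi$ be any invertible $n_3\times n_3$ matrix. The $l$-th transformed slice of $\cZ$ is $\sum_t\phi_l(\omega_t)U_tV_t^T$, where $\phi_l(\omega)=\sum_k\mathbf\Phi_{lk}e^{\ii\omega k}$. If the frequencies avoid the finitely many zeros of the $\phi_l$, every transformed slice almost surely has rank $R$. The sum of the transformed multi-rank is then $Rn_3$, which exceeds the count in Theorem \ref{thm1} by the factor $n_3$.

\subsection{Few and Many Frequencies}
Let $n_1=n_2=n_3=n$ and $r_t=1$. If $R=o(n/\log^5n)$, Theorem \ref{thm1} recovers the tensor although almost all tubes contain no observed entry. If $n\le R=o(n^2/\log^5n)$, the sinusoids span $\C^n$, so they impose no constraint on any single tube. A vanishing fraction of the entries still suffices. In neither range can the result be obtained by recovering the tubes one at a time.

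\section{Concluding Remarks}\label{s5}

The sum of the multi-rank governs the sampling size for the tensors \eqref{model} even when the frequencies are unknown and unseparated. We have proved this for random row and column spaces, and for positive semidefinite $X_t$ under the deterministic condition \eqref{inc}.

We have not proved it for general deterministic $X_t$ under incoherence alone. There the weights of Lemma \ref{lemE} would enter the objective, and we do not know how to find them from the data. We have not optimized the logarithmic factors or the factor $N^3$, and we report no numerical experiments. The taper is exponentially small at its ends, so the outermost frontal slices are recovered exactly but without a polynomial stability bound. Damped exponentials and higher-order tensors with vector frequencies are also left open.

\section*{Appendix A. Proof of Lemma \ref{lemA}}

We use two inequalities from \cite{Tropp}. First, let $Y_e$ be independent zero-mean $D_1\times D_2$ matrices with $\|Y_e\|\le b$, such that $\sum\E Y_eY_e^H$ and $\sum\E Y_e^HY_e$ have norm at most $\sigma^2$. Then
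\begin{equation}\label{bern}
\PP\Bigl[\Bigl\|\sum_eY_e\Bigr\|\ge\tau\Bigr]\le(D_1+D_2)\exp\Bigl(\frac{-\tau^2/2}{\sigma^2+b\tau/3}\Bigr).
\end{equation}
Second, consider independent positive semidefinite operators of norm at most $b$ on a space of dimension $D$, whose sum has mean $pI$. Then the sum is at least $\frac p2I$ with probability at least $1-De^{-p/(8b)}$.

The argument is the golfing scheme of Gross \cite{Gross}, with the norms used by Chen \cite{Chen} and the stability step of \cite{CP}. Keeping track of the spectral norm as well takes care of the dependence within a matching.

We may assume $M\ne0$, so that $\nu\ge1/N$. Let $M=U\Sigma V^H$ be a compact singular value decomposition. Put $P_U=UU^H$, $P_V=VV^H$ and $\cP_TA=P_UA+AP_V-P_UAP_V$, and let $T$ be the range of $\cP_T$. Let $\cP_e$ be the projection onto the matching $e$.

\emph{Injectivity on $T$.} Write $A\in T$ as the orthogonal sum of $A'=P_UA$ and $A''=A-A'$, where $A''=A''P_V$. Then $|A'_{xy}|^2\le\nu\|A'e_y\|^2$ and $|A''_{xy}|^2\le\nu\|e_x^TA''\|^2$. Summing over a matching gives $\|\cP_eA\|_F^2\le2\nu\|A\|_F^2$. The second inequality above, applied to the operators $\cP_T\cP_e\cP_T$, shows that with probability at least $1-N^{-6}$,
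\begin{equation}\label{inj}
\|\cP_\Gamma A\|_F^2\ge\tfrac p2\|A\|_F^2\ge N^{-1}\|A\|_F^2\qquad\text{for all }A\in T.
\end{equation}

\emph{One golfing step.} Let $j_0=\lceil\log_2(6N)\rceil$ and $p_0=p/j_0$. We may assume that $\Gamma$ contains independent sets $\Gamma_1,\ldots,\Gamma_{j_0}$, each sampled with probability $p_0$. Define
\[
\|A\|_\nu=\max\{\|A\|,\ \nu^{-1/2}\|A\|_{\infty,2},\ \nu^{-1}\|A\|_\infty\}.
\]
Fix $A$ with $\|A\|_\nu\le1$. Let $\Xi=p_0^{-1}\cP_{\Gamma_j}A-A=\sum_e(\delta_e/p_0-1)\cP_eA$, where the $\delta_e$ are independent Bernoulli variables. Since $e$ is a matching, $\|\cP_eA\|\le\nu$. Moreover, $\sum_e(\cP_eA)(\cP_eA)^H$ is the diagonal matrix of squared row norms of $A$, and similarly for columns. So \eqref{bern} applies to $\Xi$ with $b=\sigma^2=\nu/p_0$.

The entries in one row or one column of $\Xi$ are independent. So \eqref{bern} also applies to $\nu^{-1/2}e_x^T\Xi V$ and $\nu^{-1/2}U^H\Xi e_y$, with the same $b$ and $\sigma^2$. Since $p_0$ is at least a large multiple of $\nu\log N$, with probability at least $1-N^{-8}$ we have, for all $x$ and $y$,
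\[
\|\Xi\|\le\tfrac18,\qquad\|e_x^T\Xi V\|\le\tfrac18\sqrt\nu,\qquad\|U^H\Xi e_y\|\le\tfrac18\sqrt\nu .
\]
Each of $P_U\Xi$, $\Xi P_V$ and $P_U\Xi P_V$ then has $\|\cdot\|_\nu$ at most $1/8$. Hence $\|\cP_T\Xi\|_\nu\le1/2$.

\emph{The certificate.} Let $A_0=UV^H$, so that $\|A_0\|_\nu\le1$. Define
\[
A_j=A_{j-1}-p_0^{-1}\cP_T\cP_{\Gamma_j}A_{j-1},\qquad Y=p_0^{-1}\sum_{j=1}^{j_0}\cP_{\Gamma_j}A_{j-1}.
\]
The matrix $A_{j-1}\in T$ is independent of $\Gamma_j$. With probability at least $1-j_0N^{-8}$, the preceding step gives $\|A_j\|_\nu\le2^{-j}$ for all $j$, and $\|\cP_{T^\perp}Y\|\le1/4$. It follows that $\|A_j\|_F\le2^{-j}\sqrt N$ and $\|Y\|_F\le2N^{3/2}$. Also $Y=\cP_\Gamma Y$ and $A_0=Y-\cP_{T^\perp}Y+A_{j_0}$.

Suppose that $\|M+E\|_*\le\|M\|_*$, and put $\varepsilon=\|\cP_\Gamma E\|_F$. The subgradient inequality gives $0\ge\operatorname{Re}\langle A_0,E\rangle+\|\cP_{T^\perp}E\|_*$. Therefore
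\[
\tfrac34\|\cP_{T^\perp}E\|_*\le2N^{3/2}\varepsilon+\frac{\|E\|_F}{6\sqrt N}.
\]
By \eqref{inj}, $\|E\|_F\le\sqrt N\varepsilon+2\sqrt N\|\cP_{T^\perp}E\|_*$. Together these give $\|E\|_F\le(\sqrt N+\frac{16}3N^2)\varepsilon+\frac49\|E\|_F$, and the lemma follows.\qed

\section*{Appendix B. Proof of Lemma \ref{lemB}}

Let $\gamma'_y=e^B\gamma_y$ for $y\in J$, and $\gamma'_y=\gamma_y$ otherwise. Take finitely many sequences whose Gram matrix $G_\gamma$ for the weight $\gamma$ is nonsingular. Let $\lambda_l\in[0,1]$ be the eigenvalues of the form $\sum_{y\in J}\gamma_y\|f(y)\|^2$ relative to $\|f\|_\gamma^2$ on their span. Then
\begin{equation}\label{ratio}
\frac{\det G_{\gamma'}}{\det G_\gamma}=\prod_l\bigl(1+(e^B-1)\lambda_l\bigr)\ge\exp\Bigl(B\sum_l\lambda_l\Bigr).
\end{equation}

For a list $\Theta$ of $q$ frequencies, let $g_\gamma(\Theta)$ be the Gram determinant of the corresponding scalar sinusoids, with $g_\gamma(\emptyset)=1$. If $g_\gamma(\Theta)>0$, the hypothesis and the min-max principle show that at most $\Lambda q/B$ of the $\lambda_l$ exceed $e^{-B}$. The identity in \eqref{ratio} then gives
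\begin{equation}\label{scal}
g_{\gamma'}(\Theta)\le(2e^\Lambda)^q\,g_\gamma(\Theta).
\end{equation}
This also holds if $g_\gamma(\Theta)=0$, because $\gamma$ and $\gamma'$ have the same support.

List the columns of $U_1,\ldots,U_s$ in order as $u_1,\ldots,u_R$, and let $\theta_j$ be the frequency attached to $u_j$. From now on, $G_\gamma$ is the Gram matrix of the sequences $u_je^{\ii\theta_jy}$. We have $\det G_\gamma=\|\Delta(u_1,\ldots,u_R)\|^2$ for the multilinear map
\[
\Delta(u_1,\ldots,u_R)=\bigwedge_{j=1}^R\bigl(\sqrt{\gamma_y}\,u_je^{\ii\theta_jy}\bigr)_y .
\]
When the $u_j$ are coordinate vectors, the Gram matrix is block diagonal. So the squared Hilbert--Schmidt norm of $\Delta$ is
\[
\Sigma_\gamma=\sum_{c\in\{1,\ldots,n\}^R}\|\Delta(e_{c_1},\ldots,e_{c_R})\|^2
=\sum_{c}\ \prod_{i=1}^ng_\gamma\bigl((\theta_j)_{j:\,c_j=i}\bigr).
\]
Sums of this form are familiar from the theory of $\alpha$-determinants \cite{ST}. In every term the lengths of the $n$ lists add up to $R$. Hence \eqref{scal} gives
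\begin{equation}\label{Sig}
\Sigma_{\gamma'}\le(2e^\Lambda)^R\,\Sigma_\gamma .
\end{equation}
Moreover, $\Sigma_\gamma>0$. To see this, take $c_j\equiv j\pmod n$. Since $r_t\le n$, each list then consists of at most $\lceil R/n\rceil$ distinct frequencies, and their sinusoids are linearly independent on the support of $\gamma$.

It remains to compare $\det G_\gamma$ with $\Sigma_\gamma$. The $u_j$ fall into at most $R$ independent groups, each a single Gaussian vector or a pair $(u,\bar u)$. Reveal the groups one by one. After $l$ groups, let $Z_l$ be the squared Hilbert--Schmidt norm of $\Delta$ as a function of its remaining arguments. Thus $Z_0=\Sigma_\gamma$, and the last $Z_l$ equals $\det G_\gamma$.

Given the past, $Z_l$ is $\|\sum_au_ab_a\|^2$ for a single vector and $\|\sum_{a,a'}u_a\bar u_{a'}b_{aa'}\|^2$ for a pair. Here $u_a$ are the coordinates of the new vector, and the $b$'s are fixed vectors whose squared norms add up to $Z_{l-1}$. The conditional mean is $Z_{l-1}$ in the first case and $Z_{l-1}+\|\sum_ab_{aa}\|^2$ in the second. So it lies between $Z_{l-1}$ and $(n+1)Z_{l-1}$.

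The Carbery--Wright inequality \cite[Theorem 8]{CW} states that a nonzero real polynomial $F$ of degree at most $d$ in Gaussian variables satisfies $\PP[|F|\le\varepsilon\,\E|F|]\le Cd\,\varepsilon^{1/d}$. With $d=4$, it shows that $Z_l>0$ almost surely and that $\E[Z_l^{-1/8}\mid\text{past}]\le CZ_{l-1}^{-1/8}$. Iterating, and arguing in the same way for $\gamma'$, we get
\[
\E(\det G_\gamma)^{-1/8}\le C^R\,\Sigma_\gamma^{-1/8},\qquad\E\det G_{\gamma'}\le(n+1)^R\,\Sigma_{\gamma'} .
\]
By Markov's inequality and \eqref{Sig}, with probability at least $1-2\delta$,
\[
\log\frac{\det G_{\gamma'}}{\det G_\gamma}\le\Lambda R+CR\log(n+1)+9\log(1/\delta).
\]
Take $\delta=N^{-8}/2$. Since $\sum_l\lambda_l=\sum_{y\in J}\ell_y(\gamma)$, the inequality in \eqref{ratio} completes the proof.\qed

\section*{Appendix C. Proof of Lemma \ref{lemC}}

Let the frequencies be $\omega_1,\ldots,\omega_q$, and let $f$ lie in the span of their sinusoids, with $\|f\|_\gamma\le1$. As in \cite{EMM}, we absorb the linear part of $\log\gamma$ into the exponents. Put $g(y)=e^{\alpha y/2}f(y)$, so that
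\begin{equation}\label{gb}
|g(y)|\le e^{y^2/w^2}=e^{Ky^2/W^2}\qquad\text{for }|y|\le W/2 .
\end{equation}
We show that a windowed Fourier transform of $g$ is exponentially small outside a few short arcs. Fix $\theta=10^{-6}$ and $\varepsilon=\theta/200$. Taking $C_1$ large makes $K$ and $W$ as large as we need. Note that $\alpha\le1$ and $\alpha w=\sqrt K$.

\emph{The window.} Let $b=\lceil64/\alpha\rceil$ and $M=\lceil\theta K\rceil$. Let $h$ be the probability mass function of a sum $Y$ of $M$ independent variables, each uniform on $\{-b,\ldots,b\}$. Then $|Y|\le Mb\le130\,\theta W$. Also $Mb^2\le w^2/100$, so Hoeffding's lemma gives
\begin{equation}\label{subg}
\E e^{Y^2/w^2}\le(1-2Mb^2/w^2)^{-1/2}\le2 .
\end{equation}
The variance $\sigma^2$ of $Y$ is at least $w^2/1000$, and $\E Y^4\le3\sigma^4$. The Paley--Zygmund inequality gives $\PP[|Y|\ge\sigma/2]\ge3/16$. Since $h$ is symmetric, unimodal and supported on at most $3W/16$ points,
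\begin{equation}\label{hlow}
h(y)\ge1/W\qquad\text{for }|y|\le w/100 .
\end{equation}
For a finitely supported sequence $\varphi$ write $\hat\varphi(z)=\sum_y\varphi(y)z^y$. Summing a geometric series gives
\begin{equation}\label{hhat}
|\hat h(z)|\le\Bigl(\frac{\alpha}{64\,|z-1|}\Bigr)^M\qquad\text{for }|z|=1 .
\end{equation}
Define
\[
F(\xi)=\sum_yh(y)g(y)e^{-\ii\xi y},\qquad S(\xi)=\sum_{j=1}^q\frac1{\alpha+|\tau_j|},
\]
where $\tau_j\in[-\pi,\pi]$ is congruent to $\omega_j-\xi$. By \eqref{gb} and \eqref{subg}, $|F|\le2$. We claim that
\begin{equation}\label{claim}
S(\xi)\le\varepsilon W\quad\Longrightarrow\quad|F(\xi)|\le3We^{-\theta K}.
\end{equation}

\emph{An annihilating polynomial.} Fix $\xi$ with $S(\xi)\le\varepsilon W$. The sequence $g(y)e^{-\ii\xi y}$ is a combination of the sequences $z_j^y$, where $z_j=e^{\alpha/2+\ii\tau_j}$. On the disc $\mathbb D=\{|z-1|\le\alpha/8\}$ we have $|\log z|\le\alpha/4$. We choose a polynomial $A_j$ vanishing at $z_j$ as follows.

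If $|\tau_j|<20\alpha$, let $A_j(z)=\frac12\bigl(1-(z/z_j)^{\lceil1/\alpha\rceil}\bigr)$. Then $|A_j|\ge\frac12(1-e^{-1/4})\ge e^{-3}$ on $\mathbb D$.

If $|\tau_j|\ge20\alpha$, let $d=\lceil\pi/|\tau_j|\rceil\le2\pi/|\tau_j|$. The points $e^{\ii\tau_jy}$, $0\le y\le d$, leave no gap longer than $\pi$ on the unit circle. So some convex combination $\sum_yp_ye^{\ii\tau_jy}$ vanishes. Let $A_j(z)=\sum_{y=0}^dp_y(ze^{-\alpha/2})^y$. On $\mathbb D$ we have $|A_j-1|\le e^{3\alpha d/4}-1\le10\alpha/|\tau_j|\le\frac12$, and hence $|A_j|\ge e^{-20\alpha/|\tau_j|}$.

In both cases $|A_j|\le1$ on the unit circle, $\deg A_j\le42/(\alpha+|\tau_j|)$, and $|A_j|\ge e^{-63\alpha/(\alpha+|\tau_j|)}$ on $\mathbb D$. Thus $A=\prod_jA_j$ vanishes at every $z_j$ and satisfies
\[
\deg A\le42\,\varepsilon W,\qquad|A|\le1\ \text{ on the unit circle},\qquad|1/A|\le H:=e^{63\varepsilon K}\ \text{ on }\mathbb D .
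\]

\emph{Proof of \eqref{claim}.} Let $\tilde A$ be the Taylor polynomial of $1/A$ at $1$, of degree less than $M$. By Cauchy's estimate, the $l$-th Taylor coefficient of $1/A$ is at most $H(8/\alpha)^l$ in modulus. Let $|z|=1$ and $x=8|z-1|/\alpha$. If $x\le1/2$, then $|1-\tilde AA|\le|1/A-\tilde A|\le2Hx^M$. If $x>1/2$, then $|\tilde A|\le H\sum_{l<M}x^l\le2H(2x)^M$. In both cases $|1-\tilde AA|\le3H(2x)^M$.

Define $\varphi$ by $\hat\varphi=\hat h\,(1-\tilde AA)$. By \eqref{hhat}, $|\hat\varphi|\le3H4^{-M}$ on the unit circle, so $|\varphi(y)|\le3H4^{-M}$ for all $y$. The support of $\varphi$ lies in $\{|y|\le200\,\theta W\}$. Since $\hat\varphi(z_j)=\hat h(z_j)$ for all $j$, we may replace $h$ by $\varphi$ in the definition of $F(\xi)$. With \eqref{gb}, this gives
\[
|F(\xi)|\le3W\exp\bigl((63\varepsilon-\theta\log4+200^2\theta^2)K\bigr)\le3We^{-\theta K}.
\]

\emph{The subspace.} Divide the circle into equal arcs of length between $\alpha/2$ and $\alpha$. Call an arc bad if $S>\varepsilon W$ at one of its points. Then $S\ge\varepsilon W/2$ on the whole arc. Since $\int S=2q\log(1+\pi/\alpha)\le Cq\log W$, there are at most $Cq\log W/K$ bad arcs. They do not depend on $f$.

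Let $D=\lceil8\sqrt K\rceil$. For each bad arc $I$, with center $\xi_I$, impose on $f$ the linear conditions
\[
\int_IF(\xi)(\xi-\xi_I)^l\,d\xi=0,\qquad0\le l<D .
\]
They define a subspace of codimension at most $Cq\log W/\sqrt K$.

Let $f$ lie in this subspace and let $|y|\le w$. We use $h(y)g(y)=\frac1{2\pi}\int F(\xi)e^{\ii\xi y}\,d\xi$. On each bad arc we may subtract from $e^{\ii\xi y}$ its Taylor polynomial at $\xi_I$ of degree less than $D$. The remainder is at most $(\alpha w)^D/D!\le(e/8)^D\le e^{-D}$. On the other arcs we use \eqref{claim}. Hence
\[
|h(y)g(y)|\le3We^{-\theta K}+2e^{-8\sqrt K}.
\]
By \eqref{hlow} and $\gamma_y|f(y)|^2\le|g(y)|^2$,
\[
\sum_{y\in J}\gamma_y|f(y)|^2\le W^3\bigl(3We^{-\theta K}+2e^{-8\sqrt K}\bigr)^2\le e^{-\sqrt K},
\]
provided that $K\ge C_1\log^2W$ with $C_1$ large.\qed

\section*{Appendix D. Proof of Lemma \ref{lemD}}

We first show that, with probability at least $1-N^{-8}$,
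\begin{equation}\label{time}
\ell_a(\rho)\le CR\log N/W .
\end{equation}
If $W<100$ or $R>nW/2$, this follows from \eqref{lev}. So assume otherwise. Reversing time only changes the signs of the frequencies, so we may assume $0\le a\le(L-1)/2$.

Put $K=We^{-a/W}$ and $\alpha=K/W$. For $-a\le x\le W$, the distance from $a+x$ to the right end is at least $L/100=W\log L$. Hence \eqref{taper} gives
\begin{equation}\label{loc}
\log(\rho_{a+x}/\rho_a)\ge K(1-e^{-x/W})-1 .
\end{equation}

\emph{Case 1: $a\ge W$.} We average over shifts, as is usual for scalar leverage scores \cite{ChP,EMM}. Let $K'=\max\{K,C_1\log^2W\}$ and $w=W/\sqrt{K'}\le W/2$, and define $\gamma$ by \eqref{gauss}. Since $1-e^{-u}\ge u-u^2$ for $|u|\le1$, the right side of \eqref{loc} is at least $\alpha x-x^2/w^2-1$ for $|x|\le W$. If $|y|\le w$ and $\gamma_{y+x}>0$, then $|x|\le W$ and
\[
\log(\gamma_{y+x}/\gamma_y)=\alpha x-\frac{2(x+y)^2-2y^2}{w^2}\le\alpha x-\frac{x^2}{w^2}+4 .
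\]
By \eqref{comp}, $\ell_a(\rho)\le e^5\ell_y(\gamma)$ for $|y|\le w$. Averaging over $J=\{|y|\le w/100\}$ gives
\[
\ell_a(\rho)\le\frac{C\sqrt{K'}}{W}\sum_{y\in J}\ell_y(\gamma).
\]
If $K'=C_1\log^2W$, we bound the sum by $R$. If $K'=K$, Lemmas \ref{lemB} and \ref{lemC} bound it by $CR\log N/\sqrt K$. Both bounds give \eqref{time}.

\emph{Case 2: $a<W$.} Now $K>W/e$, and \eqref{loc} gives $\rho_{a+x}\ge e^{W/8}\rho_a$ for $W/2\le x\le W$. We check the hypothesis of Lemma \ref{lemB} with $\gamma=\rho$, $J=\{a\}$, $B=W/16$ and $\Lambda=19$. If $q>W/300$, the subspace $\{f(a)=0\}$ will do.

If $q\le W/300$, we use an extrapolation bound of Tur\'an type. Let $D=\lfloor W\rfloor$, and write $f(a+D-x)=\sum_jc_jz_j^x$ with $|z_j|=1$. Let $\sum_{x<q}\pi_xz^x$ interpolate $z^D$ at $z_1,\ldots,z_q$. Then $f(a)=\sum_{x<q}\pi_xf(a+D-x)$. The divided difference of order $j$ of $z^D$ at these points is a sum of $\binom Dj$ unimodular terms. So Newton's interpolation formula gives
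\[
\sum_x|\pi_x|\le\sum_{j<q}2^j\binom Dj\le(2eW/q)^q\le e^{W/32}.
\]
Since $W/2\le D-x\le W$ for $0\le x<q$, we get $\rho_a|f(a)|^2\le e^{W/16-W/8}\|f\|_\rho^2$. Thus \eqref{small} holds on the whole span. Lemma \ref{lemB} now gives \eqref{time}.

\emph{From the trace to one direction.} The law of a Gaussian family is unchanged when all $U_t$ are multiplied on the left by one real orthogonal matrix $O^T$. This replaces $P_a(\rho)$ by $O^TP_a(\rho)O$. We may therefore replace $x$ by $Ox$, where $O$ is an independent uniformly random orthogonal matrix.

For a fixed unit vector $v$, concentration on the sphere, applied to real and imaginary parts, gives $|v^HOx|^2\le C\|x\|^2\log N/n$ with probability at least $1-N^{-10}$. Applying this to the $n$ eigenvectors of $P_a(\rho)$ gives
\[
(Ox)^HP_a(\rho)(Ox)\le\frac{C\log N}{n}\,\ell_a(\rho)\,\|x\|^2 .
\]
The lemma follows from \eqref{time} and $W=L/(100\log L)$.\qed

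\section*{Appendix E. Proof of Lemma \ref{lemE}}

We obtain the weights by minimizing a log-determinant, in the manner of Forster's scaling \cite{Forster} and the coherence-reducing weights of \cite{Cohen}. Put $\beta=\mu R/n$. For $x=(x_{ia})\ge0$, let $G(x)$ be the Gram matrix of a fixed basis of $\cE$ for the weights $\rho_{ia}=e^{-x_{ia}}$. We claim that
\begin{equation}\label{coer}
\log\det G(x)\ge-\frac{2\beta}{n_3}\sum_{i,a}x_{ia}-C_\cE,
\end{equation}
where $C_\cE$ does not depend on $x$.

Order the coordinates so that $x_i=\sum_ax_{ia}$ is nondecreasing in $i$. Let $\cE_i$ consist of those $f\in\cE$ whose first $i-1$ coordinates vanish on all of $\mathbb Z$. Distinct sinusoids are linearly independent. Hence $\cE_i$ is the direct sum of the spaces $\mathcal U_{ti}e^{\ii\omega_ty}$, where $\mathcal U_{ti}$ is the space of vectors in the range of $X_t$ that are supported on $\{i,\ldots,n\}$. The projector onto $\mathcal U_{ti}$ is dominated by $\Pi_t$. Taking traces and using \eqref{inc},
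\begin{equation}\label{tail}
\dim\cE_i\le\sum_t\sum_{j\ge i}\|\Pi_te_j\|^2\le\beta(n-i+1).
\end{equation}

Let $\kappa_i=\dim\cE_i-\dim\cE_{i+1}$. The $i$-th coordinates of the elements of $\cE_i$ form a span of $\kappa_i\le s\le n_3$ sinusoids. An element of this span that vanishes at $\kappa_i$ consecutive integers is zero. If $\kappa_i>0$, the set $\{0,\ldots,n_3-1\}$ contains at least $n_3/(2\kappa_i)$ disjoint intervals of $\kappa_i$ integers. One of them, say $I_i$, satisfies $\sum_{a\in I_i}x_{ia}\le2\kappa_ix_i/n_3$. If $\kappa_i=0$, let $I_i=\emptyset$.

The set $\mathcal B=\{(i,a):a\in I_i\}$ has $R$ elements. By induction on $i$, an $f\in\cE$ that vanishes on $\mathcal B$ is zero. Summation by parts and \eqref{tail} give
\[
\sum_{(i,a)\in\mathcal B}x_{ia}\le\frac2{n_3}\sum_i\kappa_ix_i\le\frac{2\beta}{n_3}\sum_ix_i .
\]
In the Cauchy--Binet expansion of $\det G(x)$, keep only the term indexed by $\mathcal B$. Its minor is nonzero, and there are finitely many minors. This proves \eqref{coer}.

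By \eqref{coer}, the function $\log\det G(x)+(4\beta/n_3)\sum_{i,a}x_{ia}$ attains its minimum on $\{x\ge0\}$. At a minimizer all its partial derivatives are nonnegative. The derivative of $\log\det G(x)$ with respect to $x_{ia}$ is minus the $(i,a)$-th diagonal entry of the projector in the lemma. So every such entry is at most $4\beta/n_3$.\qed

\end{document}
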